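# On the Rate of Convergence of Locally Pólya Sequences to the Dirichlet Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

The empirical distribution of a sample from a Dirichlet process with diffuse parameter approaches the process at rate $n^{-1/2}$ in expected total variation. We study sequences that imitate such a sample locally: for every $n$, the empirical distribution of the first $n$ terms and the next $m_n$ terms have exactly the correct joint distribution. For nondecreasing $m_n$ with $1\le m_n\le n$ and $m_{2n}\le 2m_n$, we construct such a sequence with error $O((\sqrt{m_n}+\ln n)/n)$, and we prove that none has an error of smaller order.

Keywords: Dirichlet Process, Pólya Urn, Coupling, Rate of Convergence.

A.M.S. Classification: Primary 60G57; Secondary 60C05, 60G09, 62F15.

## 1. Introduction.

Rolin (1993) obtains the jumps of the Dirichlet process as the limiting frequencies of the distinct values of an infinite sample. His Proposition 3.11 shows that the empirical distribution converges to the process in total variation. The argument rests on the Pólya urn scheme, and the expected error is of order $n^{-1/2}$. We ask how far this rate can be improved by listing the atoms in another way, while keeping exact the distribution of the counts at every sample size and the prediction of the next $m$ observations from those counts.

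For a diffuse parameter, and under a mild growth condition on $m=m_n\le n$, the best possible order turns out to be $(\sqrt m+\ln n)/n$. Thus the rate $n^{-1/2}$ can be beaten if and only if $m=o(n)$. At the other end, exact prediction of $(\ln n)^2$ observations costs no more, in order of magnitude, than rounding the jumps to multiples of $1/n$. The lower bound is short, and most of the paper is spent on the construction that attains it.

## 2. The Pólya Urn Scheme and its Local Versions.

Let $(S,\mathcal S)$ be a standard Borel space, $\mu$ a diffuse probability on it and $\alpha>0$. A *genuine sample* is a sequence $X_1,X_2,\dots$ which is i.i.d. from $F$ given $F$, where $F\sim\mathcal Di(\alpha\mu)$ (Ferguson (1973)). For any sequence, $\hat F_n=n^{-1}\sum_{i\le n}\varepsilon_{X_i}$ is its empirical distribution. We write $\|\nu\|=\sup_B|\nu(B)|$, $|\cdot|_1$ for the $\ell_1$ norm and $\|\cdot\|_p$ for the $L_p$ norm. The letter $K$ stands for finite constants that depend on $\alpha$ only.

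We use the following facts about a genuine sample, all of which are in Rolin (1993, section 3); see also Blackwell and MacQueen (1973) and Sethuraman (1994). Let $Z_k$ be the $k$th distinct value to appear, and write $X_n=Z_{C_n}$. Let $M_n=\max_{i\le n}C_i$ and $D_{n,k}=\#\{i\le n:C_i=k\}$. The $Z_k$ are i.i.d. from $\mu$ and independent of the $C_n$. The vectors $D_n=(D_{n,k})_{k\ge1}$ form a Markov chain, with

$$P[C_{n+1}=k\mid D_1,\dots,D_n]=\frac{D_{n,k}+\alpha 1_{\{k=M_n+1\}}}{\alpha+n}.\tag{2.1}$$

For positive integers $d_1,\dots,d_k$ with sum $n$,

$$P[D_n=(d_1,\dots,d_k,0,\dots)]=\frac{\alpha^k\Gamma(\alpha)\Gamma(n)}{\Gamma(\alpha+n)}\prod_{2\le l\le k}(d_l+\dots+d_k)^{-1}.\tag{2.2}$$

Moreover $D_n/n$ converges a.s. in $\ell_1$ to a sequence $G$, and $F=\sum_kG_k\varepsilon_{Z_k}$. Finally, for measurable $f\ge0$ with $f(0)=0$,

$$E\sum_{x\in S}f(F\{x\})=\int_0^1f(u)\,\frac{\alpha(1-u)^{\alpha-1}}{u}\,du.\tag{2.3}$$

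Taking $f(u)=\sqrt u$ gives $E\|\hat F_n-F\|\le Kn^{-1/2}$. This order is exact, since $n\hat F_n(B)$ is binomial given $F$.

**Definition:** A sequence $X_1,X_2,\dots$ is *locally Pólya with windows* $(m_n)$ if, for every $n\ge1$, the vector $(\hat F_n,X_{n+1},\dots,X_{n+m_n})$ has the same distribution as for a genuine sample. ■

**Assumption:** $\mu$ is diffuse, and the integers $m_n$ satisfy $1\le m_n\le n$, $m_n\le m_{n+1}$ and $m_{2n}\le2m_n$.

Examples are $m_n=\min(m,n)$, and $m_n=\lceil n^\gamma\rceil$ with $0\le\gamma\le1$. Under the assumption, we will construct a locally Pólya sequence and a process $F\sim\mathcal Di(\alpha\mu)$ such that

$$E\|\hat F_n-F\|\le K\,\frac{\sqrt{m_n}+\ln n}{n}\qquad\forall n\ge1,\tag{2.4}$$

and we will show that this order cannot be lowered.

The closest earlier result is due to Arratia, Barbour and Tavaré (2006). For the cycles of a random permutation, which is the case $\alpha=1$, they show that the least expected $\ell_1$ distance between the ranked counts and $n$ times the ranked jumps is asymptotic to $\frac14\ln n$. That problem prescribes the distribution of the counts at one sample size and imposes nothing on transitions. We borrow their argument for Proposition 3.1 (ii). Unlike them, we determine orders of magnitude and not best constants.

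It is known that limited independence does not enforce the central limit theorem (Janson (1988), Bradley and Pruss (2009)). Here each window must in addition have the correct distribution jointly with the counts accumulated since the start, and this is the main difficulty. To our knowledge the dependence of the rate on $m_n$ has not been determined before.

## 3. A Lower Bound.

**Proposition 3.1.** Under the assumption, let $(X_n)$ be locally Pólya with windows $(m_n)$. Let $F$ be any random probability measure defined on the same probability space, and put $e_n=E\|\hat F_n-F\|$.

(i) For $n\ge1$ and $1\le j\le m_n$, $\displaystyle\ e_n+e_{n+j}\ge\frac{\alpha}{16(\alpha+1)}\frac{\sqrt j}{n}$.

(ii) If $e_n\to0$, then $F\sim\mathcal Di(\alpha\mu)$ and $\displaystyle e_n\ge\frac{\alpha\ln n-K}{8n}$ for all $n$. ■

**Proof:** (i) Choose $B$ with $\mu(B)=1/2$, and let $N$ be the number of $i\in(n,n+j]$ with $X_i\in B$. Then

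$$e_n+e_{n+j}\ge E|\hat F_{n+j}(B)-\hat F_n(B)|=\frac{E|N-j\hat F_n(B)|}{n+j},$$

and the right side may be computed for a genuine sample. Condition on its first $n$ terms and on the mass $p$ that its Dirichlet process gives to $B$. Then $N$ is binomial with variance $v=jp(1-p)$.

If $N'$ is a conditionally independent copy of $N$, then $N-N'$ has second moment $2v$ and fourth moment at most $2v+12v^2$. By Hölder's inequality, its first absolute moment is at least

$$2v(1+6v)^{-1/2}\ge\sqrt j\,p(1-p).$$

The mean distance from $N$ to any constant is at least half of this. We conclude with $E[p(1-p)]=\alpha/(4(\alpha+1))$ and $n+j\le2n$.

(ii) On any finite partition, $\hat F_n$ converges in distribution to the appropriate Dirichlet law, so $F\sim\mathcal Di(\alpha\mu)$. Let $d(y)$ be the distance from $y$ to the nearest integer. Since the masses of $n\hat F_n$ are integers, (2.3) gives

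$$2ne_n\ge E\sum_xd(nF\{x\})=\alpha\int_0^1d(nu)\frac{(1-u)^{\alpha-1}}u\,du.$$

The function $((1-u)^{\alpha-1}-1)/u$ is integrable on $(0,1)$, and $d$ has mean $1/4$ over a period. The last integral is therefore $\frac14\ln n+O(1)$. ■

## 4. Construction of a Sequence Attaining the Bound.

Consider a Markov chain $(Y_n)$ indexed by an interval of integers. An *$m$-copy* of it is a process with the same index set for which $(Y_n,\dots,Y_{n'})$ has the same distribution as for the chain whenever $0\le n'-n\le m$.

We build $m$-copies with small fluctuations for three chains in turn: the jump times of a Yule process, an urn with two colours, and $(D_n)$.

### 4.1. An Exponential Variable as a Difference.

We first write a centred exponential variable as a difference of two variables with a common distribution, in a way that depends regularly on its value. The pairing used below is an instance of the decomposition of a centred law into two-point laws (see Pinelis (2009)).

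For $x>0$, $x\ne1$, let $\tilde x$ be the other solution $y$ of $ye^{-y}=xe^{-x}$, and let $\tilde1=1$. For $0\le v\le1$, put

$$\Phi(x,v)=v(\tilde x-1),\qquad\Psi(x,v)=\Phi(x,v)+x-1.$$

**Proposition 4.1.** Let $\xi$ be standard exponential and let $V$ be independent of $\xi$ and uniform on $(0,1)$. Then $\Phi(\xi,V)$ and $\Psi(\xi,V)$ have the same distribution $\Lambda$, which has a finite second moment. Moreover,

$$|\Psi(x,v)-\Psi(y,v)|\le(K+x+y)\,|\ln(x/y)|.\tag{4.1}$$

■

**Proof:** The map $x\mapsto\tilde x$ is a continuous decreasing involution. For $x\neq1$,

$$\frac{d\tilde x}{d\ln x}=\frac{\tilde x(1-x)}{1-\tilde x}.$$

This tends to $-1$ as $x\to0$ and as $x\to1$. It tends to $0$ as $x\to\infty$, because $\tilde x\le xe^{1-x}$ for $x>1$. Hence $\tilde x$ is a Lipschitz function of $\ln x$, which gives (4.1) and the second moment.

Let $f$ be bounded and continuous, with primitive $g$. Then

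$$\int_0^1\{f(\Psi(x,v))-f(\Phi(x,v))\}\,dv=(x-1)s(x),$$

where

$$s(x)=\frac{g(x+\tilde x-2)-g(x-1)-g(\tilde x-1)+g(0)}{(x-1)(\tilde x-1)}.$$

Since $s(x)=s(\tilde x)$, the function $s$ depends only on $z=xe^{-x}$. As $dz=-(x-1)e^{-x}dx$, the integrals of $(x-1)s(x)e^{-x}$ over $(0,1)$ and over $(1,\infty)$ cancel. Both converge absolutely, because $(x-1)s(x)$ is bounded. ■

### 4.2. Jump Times of a Yule Process.

For $a>0$, let $\mathcal Y(a)$ be the chain with $T_0=0$ and independent increments $T_{j+1}-T_j$, exponential with rate $a+j$. For $j\ge1$ we have $e^{-T_j}\sim B(a,j)$, so $je^{-T_j}$ converges in distribution to the Gamma law of shape $a$. With $\psi$ the digamma function,

$$\tau_j=E(T_j)=\ln j-\psi(a)+O(1/j).\tag{4.2}$$

In the next construction a hidden variable $\Delta_j$ stores the accumulated error and steers the next increment. For the transitions to be exact, $\Delta_j$ must remain independent of $T_j$. We restore this independence at each step by a correction of size $1/j$.

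**Proposition 4.2.** For $0<b\le\alpha+1$, there are a 1-copy $(T_j)$ of $\mathcal Y(b)$ and a centred variable $L$ such that

$$\|T_j-E(T_j)-L\|_2\le K/j\qquad\forall j\ge1.$$

■

**Proof:** Take $T_1$ exponential with rate $b$, and $\Delta_1\sim\Lambda$ independent of it. Suppose that $T_j$ has the correct distribution and that $\Delta_j\sim\Lambda$ is independent of $T_j$.

Using fresh randomness, draw $(\xi_j,V_j)$ from the conditional distribution of $(\xi,V)$ given $\Phi(\xi,V)=\Delta_j$. Then $(\xi_j,V_j)$ is distributed as $(\xi,V)$ and is independent of $T_j$, and $\Phi(\xi_j,V_j)=\Delta_j$ a.s. Define

$$T_{j+1}=T_j+\frac{\xi_j}{b+j},\qquad\xi_j'=j\ln\frac{e^{T_{j+1}}-1}{e^{T_j}-1},\qquad\Delta_{j+1}=\Psi(\xi_j',V_j).$$

The pair $(T_j,T_{j+1})$ has the correct distribution. Its density on $0<y<y'$ is proportional to

$$e^{-by}(1-e^{-y})^{j-1}e^{-(b+j)(y'-y)}=e^{-(b+j)y'}\,e^y(e^y-1)^{j-1}.$$

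Hence $e^{-\xi'_j}$ is uniform on $(0,1)$ given $T_{j+1}$. Since $V_j$ is independent of $(T_j,T_{j+1})$, the pair $(\xi'_j,V_j)$ is distributed as $(\xi,V)$ and is independent of $T_{j+1}$. By Proposition 4.1, $\Delta_{j+1}\sim\Lambda$, independently of $T_{j+1}$. The induction thus produces a 1-copy.

The derivative of $\ln(e^y-1)$ is $(1-e^{-y})^{-1}$, so

$$\frac j{b+j}\le\frac{\xi'_j}{\xi_j}\le\frac1{1-e^{-T_j}}.$$

The variable $1-e^{-T_j}\sim B(j,b)$ is stochastically larger than a $B(j,q)$ variable with $q=\lceil\alpha+1\rceil$. Minus the logarithm of the latter is distributed as a sum of $q$ exponential variables with rates at least $j$. Therefore $\|\ln(\xi_j'/\xi_j)\|_4\le K/j$.

Put $c_j=\Psi(\xi_j,V_j)-\Psi(\xi'_j,V_j)$. By (4.1) and the Cauchy–Schwarz inequality, $\|c_j\|_2\le K/j$. By construction,

$$\xi_j-1=\Delta_{j+1}-\Delta_j+c_j.$$

Summation by parts now gives, for all $J\ge j$,

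$$\Big\|\sum_{j\le i\le J}\frac{\xi_i-1}{b+i}\Big\|_2\le\frac{2\|\Delta_1\|_2}{b+j}+\sum_{i\ge j}\frac K{i^2}\le\frac Kj.$$

So $T_j-E(T_j)$ is Cauchy in $L_2$, and we take $L$ to be its limit. ■

**Proposition 4.3.** For $a\in\{1,\alpha\}$ and $m\ge1$, there are an $m$-copy $(T_j)$ of $\mathcal Y(a)$ and a Gamma variable $W$ of shape $a$ such that

$$\|T_j-\ln j+\ln W\|_2\le K\sqrt m/j\qquad\forall j\ge1.$$

■

**Proof:** For $0\le l<m$, let $b_l=(a+l)/m\le\alpha+1$. Take independent 1-copies $T^l$ of $\mathcal Y(b_l)$ from Proposition 4.2, with limits $L^l$. Interleave them by setting $T_0=0$ and

$$T_{i+1}-T_i=(T^l_{t+1}-T^l_t)/m\qquad\text{for }i=l+mt.$$

Since $m(b_l+t)=a+i$, the same operation applied to the chains $\mathcal Y(b_l)$ themselves would produce $\mathcal Y(a)$.

Fix $j$, and let $t_l$ be the number of $i\in[0,j)$ congruent to $l$ modulo $m$. Then $T_j=m^{-1}\sum_lT^l_{t_l}$, and the next $m$ increments use one step of each $T^l$. Thus $(T_j,\dots,T_{j+m})$ is a fixed function of the independent pairs $(T^l_{t_l},T^l_{t_l+1})$. Each pair has the correct distribution, so $T$ is an $m$-copy.

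Let $L=m^{-1}\sum_lL^l$. If $j\ge m$, then $t_l\ge j/(2m)$ for all $l$. In that case $T_j-\tau_j-L$ is the average of $m$ independent centred variables of norm at most $Km/j$, so its norm is at most $K\sqrt m/j$.

If $j<m$, the variable $T_m-T_j$ has its correct variance, which is at most $2/j\le2m/j^2$. The bound at $j$ then follows from the bound at $m$.

Finally, put $\ln W=\psi(a)-L$ and use (4.2). The variable $W$ is the limit in probability of $je^{-T_j}$, so it has the required Gamma distribution. ■

### 4.3. An Urn with Two Colours.

Let $\mathcal A$ be the chain with $A_0=0$ and $A_1=1$ which, at time $r\ge1$, increases by one with probability $A_r/(\alpha+r)$ and otherwise stays where it is. By (2.1), it describes the count of the first distinct value.

For $\alpha=1$ and $U$ uniform, the familiar rounding $\lceil rU\rceil$ is a 1-copy of $\mathcal A$. It is not a 2-copy: from the value 1 at a time $r\ge2$, it cannot increase twice in a row. To handle longer windows we use the continuous-time embedding of Athreya and Karlin (1968).

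**Proposition 4.4.** For every $m\ge1$, there are an $m$-copy $(A_r)$ of $\mathcal A$ and a variable $U\sim B(1,\alpha)$ such that

$$E|A_r-rU|\le K\sqrt m\qquad\forall r\ge0.$$

■

**Proof:** Take independent $(T,W)$ and $(T',W')$ from Proposition 4.3, with $a=1$ and $a=\alpha$ respectively. Then $U=W/(W+W')\sim B(1,\alpha)$.

Arrange the a.s. distinct points $T_i,T'_j$ ($i,j\ge1$) in increasing order. Let $A_{r+1}-1$ be the number of points of $T$ among the first $r$, and let $A_0=0$. For the chains $\mathcal Y(1)$ and $\mathcal Y(\alpha)$ themselves, lack of memory shows that this recipe produces $\mathcal A$.

If $i+j=r$, then

$$\{A_{r+1}=1+i\}=\{T_i<T'_{j+1},\ T'_j<T_{i+1}\}.$$

On this event the next $m$ steps of $A$ are determined by $T_{i+1},\dots,T_{i+m}$ and $T'_{j+1},\dots,T'_{j+m}$. Hence $A$ is an $m$-copy.

To bound the error, fix $r$ and from now on write $j=r+1-i$ for $1\le i\le r$. Put

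$$\delta_i=T_i-\ln i+\ln W,\qquad\delta'_j=T'_j-\ln j+\ln W',\qquad Y_i=\ln(i/j)-\ln W+\ln W'.$$

Then $T_i-T'_j=Y_i+\delta_i-\delta'_j$, and

$$A_{r+1}=1+\sum_i1_{\{T_i<T'_j\}},\qquad\lceil(r+1)U\rceil=1+\sum_i1_{\{Y_i<0\}}.$$

Consequently,

$$E|A_{r+1}-(r+1)U|\le1+\sum_iP[|Y_i|\le2|\delta_i|]+\sum_iP[|Y_i|\le2|\delta'_j|].\tag{4.3}$$

Let $\beta=\min(1,\alpha)/4$. The densities of $\ln W$ and $\ln W'$ are at most $Ke^{-\beta|y|}$, and both $e^{\beta|\ln W|}$ and $e^{\beta|\ln W'|}$ are in $L_2$. Since $W'$ is independent of $(\delta_i,W)$, on $\{|\delta_i|\le1\}$ we have

$$P[|Y_i|\le2|\delta_i|\mid\delta_i,W]\le K|\delta_i|\,e^{\beta|\ln W|}\,e^{-\beta|\ln(i/j)|}.$$

By Proposition 4.3 and the inequalities of Chebyshev and Cauchy–Schwarz,

$$P[|Y_i|\le2|\delta_i|]\le\min\Big(1,\frac{Km}{i^2}\Big)+\frac{K\sqrt m}{i}\min\Big(\frac ij,\frac ji\Big)^\beta.$$

The first term sums over $i$ to at most $K\sqrt m$. So does the second: use $i/j\le2i/(r+1)$ when $i\le j$, and $1/i\le2/(r+1)$ when $i>j$. The last sum in (4.3) is bounded in the same way, with the two processes exchanged. ■

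### 4.4. The Counts Between Two Powers of Two.

The chain $(D_n)$ can be assembled from urns of type $\mathcal A$, one for each distinct value. Using an $m$-copy for every urn would give an error of order $\sqrt m\ln n$ in the counts. We do better because few observations of any one window reach the later urns.

Fix a power of two $H\ge2$ and an integer $1\le m\le H$. In this subsection a *window* is an interval $[n,n']\subset[H/2,H]$ with $n'-n\le m$. Put

$$R_{n,k}=\sum_{l\ge k}D_{n,l},\qquad w_k=\max\Big(1,\ \max_{[n,n']}(R_{n',k}-R_{n,k})\Big),\tag{4.4}$$

where the inner maximum is over all windows. For an $m$-copy, $R_{n,k}$ has increments 0 or 1, so $w_k\le m$.

**Proposition 4.5.** Every $m$-copy of $(D_n)_{H/2\le n\le H}$ satisfies

$$E\sum_k\sqrt{w_k}\,1_{\{R_{H,k}\ge1\}}\le K(\sqrt m+\ln H).$$

■

**Proof:** For integers $1\le R\le H$, define

$$\lambda_R=\frac{2m(\alpha+R)}H,\qquad\kappa_R=\max\Big(1,\ln\frac1{e\lambda_R}\Big),\qquad\varphi(R)=\Big\lceil e^2\lambda_R+\frac{5\ln H}{\kappa_R}\Big\rceil.$$

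Consider the chain (2.1) at a time $i\ge H/2$ with $R_{i,k}\le R$. The conditional probability that $R_{\cdot,k}$ increases at the next step is at most $\lambda_R/m$. With $r=\varphi(R)$, it follows that for every window

$$P[R_{n',k}-R_{n,k}\ge r,\ R_{n',k}\le R]\le\binom mr\Big(\frac{\lambda_R}m\Big)^r\le\Big(\frac{e\lambda_R}r\Big)^r\le e^{-r\kappa_R}\le H^{-5}.$$

This event involves a single window, so the bound also holds for the $m$-copy.

It suffices to consider $n'=\min(n+m,H)$, and there are at most $H^3$ triples $(n,k,R)$ with $k\le H$. Hence, outside an event of probability at most $H^{-2}$, we have $w_k\le\varphi(R_{H,k})$ for all $k$ with $R_{H,k}\ge1$. The sum to be estimated never exceeds $H^{3/2}$, so the exceptional event contributes at most 1.

The positive numbers $R_{H,k}$ are distinct, and $R_{H,1}=H$. By (2.2), the others form a given set $J\subset\{1,\dots,H-1\}$ with probability proportional to $\prod_{R\in J}(\alpha/R)$. Each $R<H$ therefore occurs with probability $\alpha/(\alpha+R)$, as in the Feller coupling. It remains to bound

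$$\sqrt{\varphi(H)}+\sum_{1\le R<H}\frac\alpha{\alpha+R}\sqrt{\varphi(R)}.\tag{4.5}$$

Group the terms according to $He^{-u-1}<R\le He^{-u}$, for integers $0\le u\le\ln H$. The coefficients in each group sum to at most $K$. Within group $u$,

$$\lambda_R\le2(\alpha+1)me^{-u},\qquad\kappa_R\ge\max(1,u-u_0),\qquad\text{where }u_0=\ln(2e(\alpha+1)m).$$

So (4.5) is at most

$$K\sum_{0\le u\le\ln H}\Big(1+\sqrt{me^{-u}}+\sqrt{\frac{\ln H}{\max(1,u-u_0)}}\Big)\le K\big(\sqrt m+\ln H+u_0\sqrt{\ln H}\big).$$

Finally, $u_0\sqrt{\ln H}\le u_0^2+\ln H\le K\sqrt m+\ln H$. ■

**Proposition 4.6.** There is an $m$-copy of $(D_n)_{H/2\le n\le H}$ such that

$$E\Big|\frac{D_n}n-\frac{D_H}H\Big|_1\le K\,\frac{\sqrt m+\ln H}H\qquad\text{for }H/2\le n\le H.$$

■

**Proof:** Given paths $A^1,A^2,\dots$ of the chain $\mathcal A$, define recursively

$$R_{n,1}=n,\qquad D_{n,k}=A^k_{R_{n,k}},\qquad R_{n,k+1}=R_{n,k}-D_{n,k}.\tag{4.6}$$

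In words, each observation visits the urns in order until one accepts it. Since $A^k_r\ge1$ for $r\ge1$, we have $R_{n,k}=0$ for $k>n$, and the notation agrees with (4.4).

If the $A^k$ are independent chains $\mathcal A$, then (4.6) produces the chain (2.1). Indeed, an urn $l$ that has already been visited passes observation $n+1$ on with probability $(\alpha+R_{n,l+1})/(\alpha+R_{n,l})$. These ratios telescope, so urn $k\le M_n+1$ is reached with probability $(\alpha+R_{n,k})/(\alpha+n)$. It then accepts with probability $D_{n,k}/(\alpha+R_{n,k})$ if $k\le M_n$, and with probability one if $k=M_n+1$.

We instead choose the urns one after another. Once the first $k-1$ have been chosen, the whole sequence $R_{\cdot,k}$ is known, and so is $w_k$. Conditionally on everything chosen so far, draw $(A^k,U_k)$ from the distribution of Proposition 4.4, with $w_k$ in place of $m$.

To see that this gives an $m$-copy, fix a window $[n,n']$ and a possible path $(d_i)_{n\le i\le n'}$ of the chain (2.1). Let $r_{i,k}=\sum_{l\ge k}d_{i,l}$. The event that $D$ follows this path is the intersection, over $k\le H$, of

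$$\Omega_k=\{A^k_{r_{i,k}}=d_{i,k}\ \text{ for }n\le i\le n'\}.$$

On $\Omega_1\cap\dots\cap\Omega_{k-1}$ we have $R_{i,k}=r_{i,k}$ throughout the window, and hence $r_{n',k}-r_{n,k}\le w_k$. There, the conditional probability of $\Omega_k$ given the earlier urns equals its probability for the chain $\mathcal A$. The intersection thus has the same probability as for independent chains, as required.

To bound the error, fix $n$. Put $G_k=U_k\prod_{l<k}(1-U_l)$ and

$$\omega_k=D_{n,k}-R_{n,k}U_k,\qquad\rho_k=R_{n,k}-n\prod_{l<k}(1-U_l).$$

Then $\rho_1=0$, and

$$D_{n,k}-nG_k=U_k\rho_k+\omega_k,\qquad\rho_{k+1}=(1-U_k)\rho_k-\omega_k.$$

It follows that $|D_{n,k}-nG_k|+|\rho_{k+1}|\le|\rho_k|+2|\omega_k|$. Summing over $k$ gives

$$|D_n-nG|_1\le2\sum_k|\omega_k|.$$

Now $\omega_k=0$ when $R_{H,k}=0$, and both $R_{n,k}$ and $R_{H,k}$ are determined by the earlier urns. By Proposition 4.4, the conditional expectation of $|\omega_k|$ given those urns is at most $K\sqrt{w_k}\,1_{\{R_{H,k}\ge1\}}$. Proposition 4.5 then yields

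$$E|D_n-nG|_1\le K(\sqrt m+\ln H).$$

Since $G$ does not depend on $n$, we may apply this at $n$ and at $H$ and use the triangle inequality. ■

### 4.5. The Infinite Sequence.

Joining the pieces gives the main result of the paper.

**Proposition 4.7.** Under the assumption, there exist a locally Pólya sequence with windows $(m_n)$ and a process $F\sim\mathcal Di(\alpha\mu)$ such that $\|\hat F_n-F\|\to0$ a.s. and

$$E\|\hat F_n-F\|\le K\,\frac{\sqrt{m_n}+\ln n}n\qquad\forall n\ge1.$$

Moreover, the distinct values of the sequence are i.i.d. from $\mu$ and independent of its counts in order of appearance. For every $n$, the counts $(D_n,\dots,D_{n+m_n})$ have the same distribution as for a genuine sample. ■

**Proof:** For each $H=2,4,8,\dots$, take the distribution on paths indexed by $[H/2,H]$ given by Proposition 4.6 with $m=m_H$. Consecutive segments have the same marginal (2.2) at their common endpoint. We may therefore draw each segment from its conditional distribution given its initial value, independently of the rest of the past. This defines $(D_n)_{n\ge1}$ and preserves the distribution of every segment.

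Cut $[n,n+m_n]$ at the powers of two. Each piece lies in a segment whose right endpoint $H$ is at least $n$, and has length at most $m_n\le m_H$. Each piece thus has the correct distribution. It is also conditionally independent of the earlier pieces given its initial value. By the Markov property of (2.1), $(D_n,\dots,D_{n+m_n})$ has the correct distribution.

Let $H/2\le n<H$. The assumption gives $m_{2^qH}\le2^{q+1}m_n$, so

$$\sum_{q\ge0}\frac{\sqrt{m_{2^qH}}+\ln(2^qH)}{2^qH}\le K\,\frac{\sqrt{m_n}+\ln n}n.$$

By Proposition 4.6, $D_n/n$ therefore converges in mean to a random element $G$ of $\ell_1$, and

$$E\Big|\frac{D_n}n-G\Big|_1\le K\,\frac{\sqrt{m_n}+\ln n}n.\tag{4.7}$$

Each $D_n$ has its correct distribution, so $G$ is distributed as the sequence of limiting frequencies of a genuine sample.

Take $Z_1,Z_2,\dots$ i.i.d. from $\mu$, independent of $(D_n)$. Let $C_1=1$, and for $n\ge2$ let $C_n$ be the coordinate that increases from $D_{n-1}$ to $D_n$. Put

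$$X_n=Z_{C_n},\qquad F=\sum_kG_k\varepsilon_{Z_k}.$$

By section 2, $F\sim\mathcal Di(\alpha\mu)$. The vector $(\hat F_n,X_{n+1},\dots,X_{n+m_n})$ is a function of $(Z_k)$ and $(D_n,\dots,D_{n+m_n})$, so the sequence is locally Pólya. The bound follows from (4.7), since $\|\hat F_n-F\|=\frac12|D_n/n-G|_1$ a.s.

The bound is summable along $n=i^3$, which gives a.s. convergence along the cubes. For $i^3\le n<(i+1)^3$ we have $\|\hat F_n-\hat F_{i^3}\|\le1-i^3/n\to0$, so the whole sequence converges a.s. ■

Propositions 3.1 and 4.7 together answer the question of the introduction.

**Corollary 4.8.** Under the assumption, consider all locally Pólya sequences with windows $(m_n)$ and all random probability measures $F$ coupled with them. Let $e_n=E\|\hat F_n-F\|$.

(i) The rate $e_n=O((\sqrt{m_n}+\ln n)/n)$ is attainable, and $e_n=o((\sqrt{m_n}+\ln n)/n)$ is not.

(ii) The rate $e_n=o(n^{-1/2})$ is attainable if and only if $m_n=o(n)$.

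(iii) The rate $e_n=O(n^{-1}\ln n)$ is attainable if and only if $m_n=O((\ln n)^2)$. ■

**Proof:** Proposition 4.7 gives the attainable rates. Conversely, if $e_n\to0$, Proposition 3.1 gives a constant $c>0$ such that

$$e_n+e_{n+m_n}\ge c\,\frac{\sqrt{m_n}+\ln n}{n}$$

for all large $n$. The three converse statements follow, because $n\le n+m_n\le2n$ and $m_{n+m_n}\le2m_n$. ■
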